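# Finding Sources and Sinks in Linear SEMs, and Why the Direction Matters Exactly for Noise of Stable Type

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model (SEM) with i.i.d. noise can be ordered top-down, by repeatedly finding a source, or bottom-up, by repeatedly finding a sink. Shah, Birmpa and Morrison showed that conditional risk always identifies sources but can miss sinks. We determine when such an asymmetry holds for *every* method. We consider models on $d$ variables with edge weights bounded away from zero and variables of bounded scale, with no sparsity or moment assumption. A source can be found from $O(\log d)$ samples under every noise density. Sinks obey a dichotomy. Say that the noise is of *stable type* if its characteristic function has modulus $\exp(-c|t|^\alpha-P(t))$ for a polynomial $P$. For symmetric noise of stable type, every method needs $d^{\Omega(1)}$ samples to find a single sink. For noise that is not of stable type and meets a mild regularity condition, a bottom-up recursion recovers the entire ordering from $O(\log d)$ samples. In the Student-$t$ family, for example, the two directions separate at exactly two points: the Cauchy and the Gaussian.

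## 1 Introduction

A structural equation model expresses each coordinate of a random vector $X=(X_1,\dots,X_d)^\top$ through its parents in a directed acyclic graph (DAG) and a noise variable. We study the linear model

$$X=\Lambda X+N, \tag{1}$$

where all variables are observed and $N_1,\dots,N_d$ are independent with a common known density $f$. The DAG is identifiable whether $f$ is Gaussian (Peters and Bühlmann, 2014) or not (Shimizu et al., 2006).

**Learning the ordering.** Many algorithms build a topological ordering one vertex at a time, starting from the sources (Chen et al., 2019) or from the sinks (Ghoshal and Honorio, 2018). Shah et al. (2026) extended both recursions from least squares to the loss $-\log f$ and found an asymmetry. Their top-down recursion is correct for every density of finite entropy. Their bottom-up recursion is correct for Gaussian noise, but it can fail for exponential and Cauchy noise.

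These are population results about one statistic. They leave open whether a better statistic would remove the asymmetry, and what happens in finite samples. The underlying question is this: *for which noise distributions is a sink harder to find than a source, whatever the method?*

**Our results.** We answer this question for high-dimensional models of bounded scale with arbitrary in-degrees.

1. For every density, $O(\log d)$ samples suffice to find a source (Proposition 4). This part is elementary.
2. If the noise is regular and not of stable type, a bottom-up recursion finds a complete topological ordering from $O(\log d)$ samples (Theorem 8). It needs no moments, sparsity, faithfulness or bound on the condition number.
3. If the noise is symmetric and of stable type, no method finds a sink from fewer than $d^{c}$ samples, for some $c>0$ (Theorem 9). This holds even when the ordering is known apart from its last two vertices.

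For regular symmetric noise the classification is therefore exact, and there is no regime between logarithmic and polynomial cost. The dividing line differs from the one suggested by conditional risk. The failure under exponential noise can be repaired. Under Cauchy noise an asymmetry remains for every method, as it does under Gaussian noise. In particular, non-Gaussianity alone does not make the ordering cheap to learn.

**Paper organization.** Section 2 discusses earlier work and Section 3 sets notation. Section 4 states the results, and Section 5 applies them to specific distributions. Appendix A proves the upper bounds and Appendix B the lower bound.

## 2 Related Work

We group earlier work by its assumption on the noise.

For Gaussian noise with equal variances, the guarantees for $n\ll d$ samples of Ghoshal and Honorio (2018), Chen et al. (2019) and Gao et al. (2022) require a sparse graph. Daskalakis et al. (2025) remove the dependence on the condition number, but their sample size still grows linearly in the in-degree.

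For non-Gaussian noise, Wang and Drton (2020) prove high-dimensional consistency under bounded in-degree. Oh et al. (2025, 2026) obtain the optimal order $k\log(ed/k)$ for recovering graphs of in-degree $k$ under sub-Gaussian noise and separation conditions. On dense graphs, all of these guarantees require at least order $d$ samples. They also recover the edges, whereas our target is the ordering. In fixed dimension, Gnecco et al. (2021) order heavy-tailed variables through joint extremes, and Schkoda et al. (2024) handle confounding through higher-order cumulants.

The closest work is Shah et al. (2026). We take from it the model, the question of direction, and the use of closure under sink removal.

Our proofs draw on several classical ideas. Separating a log-characteristic function into contributions from different directions, and comparing identically distributed linear forms, go back to Marcinkiewicz and Linnik (see Kagan et al., 1973). The lower bound begins with the exchange of a noise variable and a latent confounder (Hoyer et al., 2008). To imitate latent variables by observed ones, we use a second-moment form of soft covering (Wyner, 1975). Its Gaussian counterpart is the undetectability of dense regression signals (Ingster et al., 2010).

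## 3 Notation

Write $[d]=\{1,\dots,d\}$. The DAG has an edge $j\to i$ exactly when $\Lambda_{ij}\ne0$. A source has no parents and a sink has no children. Let $A=(I-\Lambda)^{-1}$, with columns $a_1,\dots,a_d$, so that $X=\sum_k a_kN_k$. In a topological ordering, $A$ is unit lower triangular. If $j$ is a sink, then $a_j$ is the coordinate vector $e_j$.

We write $\varphi_Y$ for the characteristic function of $Y$ and $\widehat\varphi_Y$ for its empirical version from $n$ independent samples. For the noise, put

$$\varphi=\varphi_{N_1},\qquad \psi=-\log|\varphi|\in[0,\infty],\qquad \gamma(a)=\mathbb E\min\{a^2(N_1-N_2)^2,\,1\}.$$

For a smooth, compactly supported $g$, define $\check g$ by $g(x)=\int e^{i\langle\theta,x\rangle}\check g(\theta)\,d\theta$. Constants $c,C>0$ may change from line to line. They never depend on $d$, $n$ or $\Lambda$.

## 4 The Sample Cost of the Two Directions

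### 4.1 Bounded Models and Noise of Stable Type

**Definition 1 (Model class).** For $b\in(0,1]$ and $V>0$, let $\mathcal M_d(f,b,V)$ consist of all acyclic models (1) in which every nonzero weight satisfies $|\Lambda_{ij}|\ge b$ and every variable satisfies $\mathbb P(|X_i|\le V)\ge1/2$.

The second condition is a moment-free version of the usual bound on marginal variances. It allows complete DAGs. Deleting a sink from a model in $\mathcal M_d$ leaves a model in $\mathcal M_{d-1}$, because no other equation involves that sink.

**Lemma 2 (Total effects).** There is $W=W(f,V)\ge1$ such that every model in $\mathcal M_d(f,b,V)$ satisfies

$$|A_{ik}|\le W,\qquad \sum_k\gamma(A_{ik})\le W\qquad\text{for all } i. \tag{2}$$

Every non-source $j$ has a parent $k$ with $|A_{jk}|\ge b$, and every non-sink $j$ has a child $i$ with $|A_{ij}|\ge b$.

**Definition 3 (Stable type).** The density $f$ is of *stable type* if, for some $c>0$, $\alpha\in(0,2]$ and real polynomial $P$,

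$$\psi(t)=c|t|^\alpha+P(t)\qquad\text{for all }t\in\mathbb R.$$

Here $P$ is necessarily even, with $P(0)=0$. If $\alpha=2$, and in particular if the variance is finite, then $f$ is Gaussian. Indeed, a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian (Marcinkiewicz, 1939), so $N_1-N_2$ is Gaussian. Independent summands of a Gaussian are Gaussian (Cramér, 1936).

Our upper bound for sinks uses the following regularity condition.

> **(R)** There is $\alpha\in(0,2]$ such that $\psi(at)/\psi(a)\to|t|^\alpha$ as $a\to0$, for every $t$. Moreover, $\varphi$ does not vanish identically on any interval.

The first clause holds for every law in the domain of attraction of a stable law (Ibragimov and Linnik, 1971, Section 2.6). This includes every law with finite variance.

### 4.2 The Top-Down Direction

A source can be recognized from its marginal distribution, so dense graphs cause no difficulty.

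**Proposition 4 (Finding a source).** For every density $f$ and every $b$, there are a constant $C$ and an estimator with the following property. For all $V$ and all models in $\mathcal M_d(f,b,V)$, it returns a source with probability at least $1-\delta$ whenever $n\ge C\log(2d/\delta)$.

### 4.3 The Bottom-Up Direction: Stability Enters

With $O(\log d)$ samples we cannot regress one variable on all the others. We use instead the identity

$$\Psi(\theta):=-\log|\varphi_X(\theta)|=\sum_k\psi(\langle\theta,a_k\rangle), \tag{3}$$

evaluated at sparse vectors $\theta$.

Suppose first that $\psi$ is *polynomially bounded*, meaning that $\psi(t)\le C(1+|t|)^p$ for some $C$ and $p$. The Fourier transform of the $k$th term of (3) is supported on the line through $a_k$. For a sink, that line is a coordinate axis. The obstacle is that many weak causes could together place mass near the same axis. Under (R), their combined contribution is nearly homogeneous of degree $\alpha$. We therefore want a test function that ignores this homogeneous part but still detects a single noise variable.

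**Lemma 5 (A test function that ignores weak causes).** Suppose that $f$ satisfies (R) and is not of stable type, and that $\psi$ is polynomially bounded. There is a real, even, smooth function $h$ with compact support in $\mathbb R\setminus\{0\}$ such that $H(a)=\int\psi(at)\check h(t)\,dt$ satisfies

$$H(1)=1,\qquad H(a)=o(\gamma(a))\quad\text{as }a\to0.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi(y)=0$ for $|y|\ge\min\{b,1/W\}$. For $j\notin S\subset[d]$, define

$$g_{j,S}(x)=h(x_j)\prod_{i\in S}\chi(x_i/x_j),\qquad M_j(S)=\int_{\mathbb R^{S\cup\{j\}}}\Psi(\theta)\,\check g_{j,S}(\theta)\,d\theta .$$

We set $g_{j,S}=0$ where $x_j=0$, so that it is smooth and compactly supported. The number $M_j(S)$ depends only on the marginal law of $X_{S\cup\{j\}}$.

**Lemma 6 (Sink identification, polynomial growth).** Under the assumptions of Lemma 5, there is an integer $q=q(f,V)$ such that, in every model of $\mathcal M_d(f,b,V)$, the score

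$$\mathcal R(j)=\min_{|S|\le q+1}\ \max_{|S'|\le q}\ M_j(S\cup S'),\qquad S,S'\subset[d]\setminus\{j\}, \tag{4}$$

is at least $3/4$ at sinks and at most $1/4$ at non-sinks.

The remaining case includes every $\varphi$ with a real zero. Here we use the fact that every residual of a sink contains its noise with coefficient exactly one. Distances between bounded functions are measured in the norm $\|u\|=\int|u(t)|e^{-|t|}dt$.

**Lemma 7 (Sink identification, fast growth).** Suppose that $f$ satisfies (R) and that $\psi$ is not polynomially bounded. There are an integer $q$, a finite set $\mathcal B\ni0$, a number $\Delta>0$ and a family of functions $\mathcal U$, depending only on $(f,b,V)$, with the following property. In every model of $\mathcal M_d(f,b,V)$, the score

$$\mathcal R(j)=\min_\beta\ \operatorname{dist}\big(|\varphi_{X_j-\beta^\top X_{-j}}|,\ \mathcal U\big) \tag{5}$$

is at least $\Delta$ at sinks and is zero at non-sinks. The minimum is over vectors $\beta$ with entries in $\mathcal B$, at most $q$ of them nonzero.

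Removing a sink requires no estimation, so errors do not accumulate along the recursion.

**Theorem 8 (Logarithmic sample size, bottom-up).** Suppose that $f$ satisfies (R) and is not of stable type. For all $b$ and $V$ there is $C=C(f,b,V)$ such that the following holds for every $d$ and every model in $\mathcal M_d(f,b,V)$. If

$$n\ge C\log(2d/\delta),$$

then Algorithm 1 returns a topological ordering with probability at least $1-\delta$.

### 4.4 A Separation Between the Two Directions

The exclusion of stable type is necessary. Recall that $f$ is *strictly stable* if $m^{-1/\alpha}(N_1+\dots+N_m)$ has density $f$ for every $m$.

**Theorem 9 (Polynomial sample size, any method).** Suppose that $f$ is symmetric and of stable type, or that it is strictly stable. There are $b,V,c>0$ such that the following holds for all large $d$. For every estimator that uses $n\le d^c$ samples, there is a model in $\mathcal M_d(f,b,V)$ on which it returns a sink with probability at most $\frac12+d^{-c}$. The models can be taken to be complete DAGs whose ordering is known except for the last two vertices.

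To see the mechanism, let $B$ and $B'$ be the total-effect matrices of $1\to2$ and $2\to1$. If $L$ were a latent copy of $N$, then $BN+B'L$ and $B'N+BL$ would have the same law. Our models have no latent variables. Under stable noise, however, a normalized sum of many observed sources is an exact copy of the noise. If those sources are chosen at random from a large pool, the sum behaves as a latent variable until the sample is polynomially large.

When $P\ne0$, such sums reproduce only the stable part of the noise. We cancel the polynomial part with a tree of additional ancestors.

**Corollary 10 (Dichotomy).** Let $f$ satisfy (R), and suppose that it is symmetric, or centered with finite variance. With success probability $2/3$, the following are equivalent:

1. $f$ is not of stable type.
2. For all $b,V$, a topological ordering can be found from $O(\log d)$ samples.
3. For all $b,V$, a sink can be found from $d^{o(1)}$ samples.

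Indeed, Theorem 8 gives $1\Rightarrow2$. The last vertex of an ordering is a sink, so $2\Rightarrow3$. Theorem 9 gives $3\Rightarrow1$.

### 4.5 Algorithm

The empirical score $\widehat{\mathcal R}_U(j)$ uses only the variables in the remaining set $U$. In (5), replace the characteristic function by its empirical version. In (4), integrate over a fixed ball and replace $\Psi$ by $-\log\max\{|\widehat\varphi_X|,c_*\}$. The ball and the constant $c_*$ are specified in Appendix A.6.

> **Algorithm 1: Bottom-up ordering from low-dimensional marginals**
>
> **Input:** $n$ samples, the density $f$, and the bounds $b,V$.
>
> 1. Use score (4) if $\psi$ is polynomially bounded, and score (5) otherwise.
> 2. Set $U\leftarrow[d]$.
> 3. For $k=d,\dots,1$, choose $t_k\in\arg\max_{j\in U}\widehat{\mathcal R}_U(j)$ and remove $t_k$ from $U$.
> 4. Return $(t_1,\dots,t_d)$.

The algorithm evaluates $d^{O(q)}$ statistics, each involving $O(q)$ variables. Its purpose is to establish the sample bound, and we make no claim that its constants are practical.

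## 5 Examples

Table 1 compares our classification with the population behavior of conditional risk. All four combinations occur.

| Noise | Bottom-up conditional risk (Shah et al., 2026) | Samples for a source | Samples for a sink |
|---|---|---|---|
| Laplace; Student-$t_\nu$ with $1<\nu<\infty$ | correct | $O(\log d)$ | $O(\log d)$ |
| Centered exponential | fails | $O(\log d)$ | $O(\log d)$ |
| Gaussian | correct | $O(\log d)$ | $d^{\Omega(1)}$ |
| Cauchy | can fail | $O(\log d)$ | $d^{\Omega(1)}$ |

*Table 1: Upper bounds hold for all $b,V$. Lower bounds hold for small enough $b$ and large enough $V$.*

Every Student-$t_\nu$ law satisfies (R) and has $\psi(t)\sim\sqrt\nu\,|t|$ at infinity. The function $c|t|^\alpha+P(t)$ grows linearly only if $\alpha=1$ and $P=0$. Hence, over $0<\nu\le\infty$, sinks are hard exactly at $\nu=1$ and $\nu=\infty$. Tail weight alone does not decide the matter: $t_{1/2}$ has heavier tails than the Cauchy, yet its sample cost is logarithmic.

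Uniform noise is also logarithmic, through Lemma 7. Every symmetric stable law is hard. So are the sum of independent Cauchy and Gaussian variables and the law with characteristic function $\exp(-|t|-\varepsilon t^4)$. The latter exists for small $\varepsilon>0$ by Lemma 12.

## 6 Conclusion

In dense linear SEMs of bounded scale with regular symmetric noise, sinks cost exponentially more samples than sources precisely when the noise is of stable type. These are the laws for which many weak observed causes can imitate one hidden cause. For all other such noise, low-dimensional marginals determine the ordering, and bottom-up recursion recovers it from logarithmically many samples.

Three questions remain. We have not determined the best exponent in Theorem 9. The classification omits laws that violate (R), and asymmetric laws of stable type that are not strictly stable. Finally, the constant in Theorem 8 is not explicit, and it would be useful to know how it grows as $f$ approaches a stable law.

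## Appendix A: Proofs

We use some elementary properties of $\gamma$. It is even, nondecreasing in $|a|$, and positive for $a\ne0$. It satisfies

$$\gamma(at)\le\max\{1,t^2\}\gamma(a),\qquad \sqrt{\gamma(a+a')}\le\sqrt{\gamma(a)}+\sqrt{\gamma(a')}. \tag{6}$$

Whenever $|\varphi(a)|^2\ge1/2$, we have $\psi(a)\le1-|\varphi(a)|^2\le2\gamma(a)$. Consequently,

$$\psi\le C\gamma\quad\text{on each compact set where }\varphi\text{ has no zero}. \tag{7}$$

If $\psi$ is polynomially bounded, this gives

$$\psi(a)\le C\gamma(a)(1+|a|)^p\quad\text{for all }a. \tag{8}$$

### A.1 Proof of Lemma 2

Conditioning on all noises except $N_k$ gives $\sup_x\mathbb P(|A_{ik}N_k-x|\le V)\ge1/2$. Since $f$ is a density, all sufficiently short intervals have probability less than $1/3$. This bounds $|A_{ik}|$.

Esseen's (1968) inequality states that, for independent $\xi_k$ with independent copies $\xi_k'$ and any $\lambda>0$,

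$$\sup_x\mathbb P\Big(x\le\sum_k\xi_k\le x+\lambda\Big)\le C\Big(\sum_k\mathbb E\min\{(\xi_k-\xi_k')^2/\lambda^2,1\}\Big)^{-1/2},$$

where $C$ is absolute. Taking $\xi_k=A_{ik}N_k$ and $\lambda=2V$ bounds $\sum_k\gamma(A_{ik}/2V)$. Then (6) gives (2).

Fix a topological ordering. If $k$ is the last parent of $j$, the edge $k\to j$ is the only directed path from $k$ to $j$, so $A_{jk}=\Lambda_{jk}$. Likewise, $A_{ij}=\Lambda_{ij}$ when $i$ is the first child of $j$. ∎

### A.2 Proof of Proposition 4

Choose $t_0>0$ with $|\varphi(t_0)|\ge1/2$. Since $f$ is a density, $r=\sup_{|t|\ge bt_0}|\varphi(t)|$ is less than one. A source has $|\varphi_{X_j}(t_0)|=|\varphi(t_0)|$. By Lemma 2, a non-source has $|\varphi_{X_j}(t_0)|\le r|\varphi(t_0)|$.

Return a maximizer of $|\widehat\varphi_{X_j}(t_0)|$. Hoeffding's inequality and a union bound over $j$ complete the proof. ∎

### A.3 Proof of Lemma 5

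On real, even functions $h\in C_c^\infty(\mathbb R\setminus\{0\})$, consider the linear functionals

$$\ell_1(h)=\int\psi(t)\check h(t)\,dt,\qquad \ell_2(h)=\int|t|^\alpha\check h(t)\,dt .$$

Suppose that $\ell_1$ vanishes on the kernel of $\ell_2$. Then $\ell_1=c\,\ell_2$ for some real $c$. Both integrals also vanish on odd test functions. The Fourier transform of the tempered distribution $\psi-c|t|^\alpha$ is therefore supported at the origin, so $\psi-c|t|^\alpha$ is a polynomial. This polynomial is even and vanishes at zero.

If $\alpha<2$, then (R) and $\psi\ge0$ force $c>0$. If $\alpha=2$, then $\psi$ itself is a polynomial. In both cases $f$ is of stable type, contrary to assumption. Hence some $h$ has $\ell_1(h)=1$ and $\ell_2(h)=0$.

For this $h$ we have $H(1)=1$ and

$$\frac{H(a)}{\gamma(a)}=\int\frac{\psi(at)-\psi(a)|t|^\alpha}{\gamma(a)}\,\check h(t)\,dt .$$

As $a\to0$, the fraction in the integrand tends to zero pointwise, by (R) and (7). For $|a|\le1$ it is bounded by $C(1+|t|)^{p+2}$, by (6) and (8). Since $\check h$ is a Schwartz function, dominated convergence applies. ∎

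### A.4 Proof of Lemma 6

Fix $a\in\mathbb R^{S\cup\{j\}}$. The image of the measure $\check g_{j,S}(\theta)\,d\theta$ under $\theta\mapsto\langle\theta,a\rangle$ has Fourier transform $u\mapsto g_{j,S}(ua)$. This function vanishes if $a_j=0$. Otherwise it equals $h(ua_j)\prod_{i\in S}\chi(a_i/a_j)$.

In the latter case, the image measure is therefore $\prod_{i\in S}\chi(a_i/a_j)$ times the image of $\check h(t)\,dt$ under $t\mapsto a_jt$. Integrating $\psi$ against these measures and summing as in (3) gives

$$M_j(S)=\sum_{k:\,A_{jk}\ne0}H(A_{jk})\prod_{i\in S}\chi(A_{ik}/A_{jk}). \tag{9}$$

By Lemma 5, choose $\vartheta\in(0,1)$ such that $|H(a)|\le\gamma(a)/(4W)$ for $|a|\le\vartheta$. Let $J=\{k\ne j:|A_{jk}|>\vartheta\}$. By (2), $|J|\le q:=\lceil W/\gamma(\vartheta)\rceil$. Also by (2), the terms of (9) with $k\notin J\cup\{j\}$ have absolute sum at most $1/4$.

If $S\supset J$, every term with $k\in J$ vanishes, because it contains the factor $\chi(A_{kk}/A_{jk})$ and $|A_{kk}/A_{jk}|\ge1/W$. Thus

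$$\Big|M_j(S)-\prod_{i\in S}\chi(A_{ij})\Big|\le\frac14\qquad\text{whenever }S\supset J.$$

If $j$ is a sink, the product equals one. Taking $S'=J$ in (4) shows that $\mathcal R(j)\ge3/4$.

If $j$ is not a sink, let $i$ be the child given by Lemma 2 and take $S=J\cup\{i\}$. Then $\chi(A_{ij})=0$, so $M_j(S\cup S')\le1/4$ for every $S'$. ∎

### A.5 Proof of Lemma 7

Set

$$q=\lceil W/\gamma(1/2)\rceil,\quad \sigma=\frac1{8q^2W},\quad \mathcal B=\{0,\sigma,\dots,2q\sigma\},\quad \varepsilon=\frac{b\sigma}2,\quad W'=(q+1)^2W.$$

Call a finite real sequence $x$ *admissible* if $\max_k|x_k|\le W'$ and $\sum_k\gamma(x_k)\le W'$. Put $u_x(t)=\prod_k|\varphi(x_kt)|$. Let $\mathcal U$ consist of the functions $u_x$ for which $x$ is admissible and no $|x_k|$ lies in $(1-\varepsilon,1+\varepsilon)$.

Each residual in (5) equals $\sum_kx_kN_k$, where $x_k=A_{jk}-\sum_i\beta_iA_{ik}$. This sequence is admissible by (2) and (6).

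**Non-sinks.** Let $J=\{k:|A_{jk}|>1/2\}$. This set contains $j$ and has at most $q$ elements. Let $S$ consist of $J\setminus\{j\}$ and the child from Lemma 2. Draw the coefficients $\beta_i$, $i\in S$, independently and uniformly from $\mathcal B$, and set the others to zero.

For $k\notin J$, we have $|x_k|\le1/2+2q^2\sigma W=3/4\le1-\varepsilon$. For $k\in J$, some $i\in S$ has $|A_{ik}|\ge b$. Given the other coefficients, at most two values of $\beta_i$ place $|x_k|$ in $(1-\varepsilon,1+\varepsilon)$. The probability that this happens for some $k$ is at most $2q/(2q+1)<1$. Some residual therefore has $u_x\in\mathcal U$, and $\mathcal R(j)=0$.

**Sinks.** Every residual of a sink has $x_j=1$. It suffices to show that $\operatorname{dist}(u_x,\mathcal U)$ is bounded away from zero over admissible $x$ that have an entry equal to one.

Suppose otherwise. Then there are such sequences $x^{(m)}$, and sequences $y^{(m)}$ as in the definition of $\mathcal U$, with $\|u_{x^{(m)}}-u_{y^{(m)}}\|\to0$. Replace all entries by their absolute values, sort them in decreasing order, and pad with zeros. Along a subsequence, $x^{(m)}\to x$ and $y^{(m)}\to y$ coordinatewise, and $u_{x^{(m)}}-u_{y^{(m)}}\to0$ almost everywhere.

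Only boundedly many entries exceed $1/2$, so the value one occurs in $x$. It does not occur in $y$. Let $k_0$ be the first index where $x$ and $y$ differ. The rest of the argument is symmetric in $x$ and $y$, so assume that $a:=x_{k_0}>y_{k_0}$. Fix $s\in(y_{k_0},a)$.

By (R), the common limiting factor $\prod_{k<k_0}|\varphi(x_kt)|$ is nonzero on a dense open set. At almost every $t$ in that set we may cancel it. The remaining product for $x^{(m)}$ has upper limit at most $|\varphi(at)|$, and the remaining entries of $y^{(m)}$ are eventually at most $s$. Hence, on a dense set of $t$,

$$\psi(at)\le\bar\psi(t):=\sup\Big\{\sum_k\psi(z_kt):\ z\text{ admissible},\ \max_k|z_k|\le s\Big\}. \tag{10}$$

Suppose that $\varphi$ has a zero, and let $t_0$ be the first positive one. Since $s<a$, (6) and (7) show that $\bar\psi$ is bounded near $t_0/a$. But $\psi(at)\to\infty$ there, which contradicts (10).

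Suppose instead that $\varphi$ has no zero, and put $\psi^*(R)=\max_{|t|\le R}\psi(t)$. By (6), admissible sequences have uniformly bounded $\sum_kz_k^2$. We can thus choose $p>2$ such that $\sum_k(|z_k|/a)^p\le1/2$ for every $z$ in (10).

The ratio $\psi^*(R)/R^p$ is continuous and unbounded on $[1,\infty)$. So there are arbitrarily large $R$ at which it attains its maximum over $[1,R]$; this is the device of Pólya peaks. Fix such an $R$, and let $|t|\le R/a$.

- If $|z_k|R/a\ge1$, then $\psi(z_kt)\le(|z_k|/a)^p\psi^*(R)$.
- Otherwise, $\psi(z_kt)\le CR^2\gamma(z_k)$, by (6) and (7).

Now (10) and the continuity of $\psi$ give $\psi^*(R)\le\psi^*(R)/2+CR^2$. For large $R$, this contradicts $\psi^*(R)\ge R^p\psi^*(1)$. ∎

### A.6 Proof of Theorem 8

For a finite measure $\omega$ of total mass $w$, the statistic $\int|\widehat\varphi_Y-\varphi_Y|\,d\omega$ has mean at most $w/\sqrt n$. Changing one observation changes it by at most $2w/n$. McDiarmid's inequality gives

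$$\mathbb P\Big(\int|\widehat\varphi_Y-\varphi_Y|\,d\omega>w(n^{-1/2}+\eta)\Big)\le e^{-n\eta^2/2}. \tag{11}$$

Consider score (4). If $\theta$ has at most $2q+2$ nonzero entries, then (2), (6) and (8) give $\Psi(\theta)\le C(1+|\theta|)^{p+2}$, uniformly over the model class. Up to relabeling, there are finitely many functions $\check g_{j,S}$ with $|S|\le2q+1$, and all are Schwartz functions. We can therefore choose a ball whose complement contributes at most $1/10$ to each $M_j(S)$.

On this ball, $|\varphi_X|\ge c_*$ for some constant $c_*>0$. Hence

$$|\widehat M_j(S)-M_j(S)|\le\frac1{10}+\frac1{c_*}\int|\widehat\varphi_X-\varphi_X|\,|\check g_{j,S}|\,d\theta .$$

Apply (11) with a union bound over the at most $(2d)^{2q+2}$ pairs $(j,S)$. For $n\ge C\log(2d/\delta)$, all these errors are at most $1/5$ with probability at least $1-\delta$.

For score (5), apply (11) with $d\omega=e^{-|t|}dt$ to the at most $d(d|\mathcal B|)^q$ residuals. With a sample size of the same order, all distances are estimated to within $\Delta/3$.

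In either case, a single event controls the scores for every remaining set $U$. On that event, Lemma 6 or Lemma 7 shows that the first selected vertex is a sink. Deleting it leaves a model of the same class with the same marginals. Induction completes the proof. ∎

## Appendix B: The Failure Mechanism for Noise of Stable Type

We first treat symmetric noise. Rescaling the noise changes only $V$, so we may assume that

$$\varphi(t)=\exp(-|t|^\alpha-P(t)),\qquad\text{with } P=0\text{ if }\alpha=2.$$

All constants in this appendix depend only on $f$. Let $p_\alpha$ be the density with characteristic function $e^{-|t|^\alpha}$. We record three facts.

First, the ratio $\psi(t)/|t|^\alpha$ is positive, tends to one at zero, and is at least one for large $|t|$. So there is $c_0\in(0,1]$ with

$$|t|^\alpha+P(t)\ge c_0|t|^\alpha\qquad\text{for all }t. \tag{12}$$

Second, $f$ and $p_\alpha$ are smooth and all their derivatives are integrable. Indeed, for $k\ge1$, both $t^k\varphi(t)$ and its derivative are square integrable. Hence $(1+|x|)f^{(k)}(x)$ is square integrable, and Cauchy–Schwarz applies. The same argument works for $p_\alpha$.

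Third, $|1-\varphi(t)|\le C|t|^\alpha$ for all $t$. Since $\min\{x^2,1\}\le C\int_0^1(1-\cos tx)\,dt$, it follows that

$$\mathbb E\min\Big\{\Big(\sum_kx_kN_k\Big)^2,1\Big\}\le C\sum_k|x_k|^\alpha. \tag{13}$$

### B.1 Cancelling the polynomial

Write $B_l$ for the $l$th column of a matrix $B$, and $\|E\|_1$ for the absolute sum of the coefficients of a polynomial $E$.

**Lemma 11.** There are $\beta\in(0,1/4]$ and $C$ such that, for every integer $T\ge0$, there exist $D\times D$ matrices $B,B'$ with $D\le C^{T+1}$ and the following properties.

1. $B$ is unit lower triangular with $B_{D,D-1}=\beta$. The same holds for $B'$ after its last two indices are exchanged.
2. Every row $x$ of either matrix satisfies $\sum_l|x_l|^{\min\{\alpha,1\}}\le C$. The entries of both inverses are at most $C^{T+1}$ in absolute value.
3. The polynomial $E(\theta)=\sum_lP(\langle\theta,B_l\rangle)-\sum_lP(\langle\theta,B'_l\rangle)$ satisfies $\|E\|_1\le C2^{-T}$.

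*Proof.* We specify each column by its linear form in $\theta$. Start with two indices. Give $B$ the forms $\theta_1+\beta\theta_2$ and $\theta_2$, and give $B'$ the forms $\theta_1$ and $\theta_2+\beta\theta_1$. Initially $\|E\|_1=O(\beta)$. If $P=0$, we are done.

Otherwise, let $r=\deg P$, and let $\mathcal D$ be the set of degrees occurring in $P$. For each $k\in\mathcal D$, fix a finite identity

$$u_1\cdots u_{k-1}=\sum_\nu c_\nu P'(\langle s_\nu,u\rangle),\qquad s_\nu\in[-1,1]^{k-1}. \tag{14}$$

To see that one exists, note that the polynomials $P'(\langle s,u\rangle)$ span a finite-dimensional, hence closed, space. That space contains their mixed derivative in $s_1,\dots,s_{k-1}$ at $s=0$, which is $P^{(k)}(0)u_1\cdots u_{k-1}$.

**One round.** We perform rounds $t=0,\dots,T-1$, with constants $M\ge1$ and $\rho\in(0,1)$ chosen below. The two initial indices have birth time $t_i=0$. Indices created in round $t$ have birth time $t+1$. In round $t$ we use the variables

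$$u_i=M\rho^{\,t-t_i}\theta_i .$$

We keep $E$ as a list of terms $w\,u_{i_1}\cdots u_{i_k}$ with $k\in\mathcal D$, without merging equal monomials. Let $\epsilon_t$ be the sum of the $|w|$ at the start of round $t$. We will maintain $\epsilon_t\le1/M$.

For each term in the list and each $\nu$ in (14), create a new index $z$. Give $B$ and $B'$, respectively, the new columns

$$\ell=\theta_z+\langle s_\nu,(u_{i_1},\dots,u_{i_{k-1}})\rangle,\qquad \ell'=\ell+wc_\nu u_{i_k}.$$

All other columns are zero in row $z$. This adds $P(\ell)-P(\ell')$ to $E$.

Consider the part of this addition that is linear in $w$ and free of $\theta_z$. By (14), its sum over $\nu$ cancels the original term exactly. Every remaining monomial has degree in $\mathcal D$ and contains a factor $w^2$ or $w\theta_z$.

In the variables of the next round, $\theta_z=u_z/M$, and each older variable contributes a factor $\rho^{-1}$. Hence there is $C_1\ge2$, depending only on $P$, such that:

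- the initial list has at most $C_1$ terms;
- each term creates at most $C_1$ indices and is replaced by at most $C_1$ terms;
- the entries added to an existing row $i$ in round $t$ are at most $C_1M\rho^{t-t_i}$ in absolute value;
- $\epsilon_{t+1}\le C_1\rho^{-r}(M^{-1}+\epsilon_t)\epsilon_t$.

**Choice of constants.** Put $\alpha'=\min\{\alpha,1\}$. Choose $\rho$ with $C_1\rho^{\alpha'}\le1/2$. Then set $M=4C_1\rho^{-r}$, and choose $\beta$ small enough that $\epsilon_0\le1/M$. It follows that $\epsilon_{t+1}\le\epsilon_t/2$. In the original variables, the final error satisfies $\|E\|_1\le M^r2^{-T}$. This proves property 3. The second item above gives the bound on $D$.

The replacements of a term involve only its own variables and the indices it creates. So index $i$ occurs in at most $C_1^{t-t_i+1}$ terms in round $t$. The entries added to row $i$ therefore contribute at most

$$\sum_{a\ge0}C_1^{a+2}(C_1M\rho^a)^{\alpha'}\le2C_1^2(C_1M)^{\alpha'}$$

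to the sum in property 2.

List the indices by decreasing birth time, ending with $1,2$. This gives property 1. It also shows that $(I-B)^{T+2}=(I-B')^{T+2}=0$. The absolute row sums are bounded, so the finite Neumann series bounds both inverses as claimed. ∎

### B.2 Perturbing a stable density

**Lemma 12.** Let $\alpha<2$, and let $P$ be any even polynomial with $P(0)=0$ that satisfies (12). For $m\ge1$ and $s\in[0,1]$, let $p_{m,s}$ be the inverse Fourier transform of $\exp(-|t|^\alpha-smP(m^{-1/\alpha}t))$. Then

$$|p_{m,s}(x)-p_\alpha(x)|\le Cm^{1-2/\alpha}p_\alpha(x)\qquad\text{for all }x.$$

In particular, there is $\kappa\ge1$ such that $\exp(-\kappa|t|^\alpha-sP(t))$ is a characteristic function for every $s\in[0,1]$.

*Proof.* Put $\eta=m^{1-2/\alpha}$ and $Q(t)=smP(m^{-1/\alpha}t)$. The coefficients of $Q$ are $O(\eta)$, and $Q$ has no constant or linear term. By (12) and convexity in $s$, we have $|t|^\alpha+Q(t)\ge c_0|t|^\alpha$.

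Let $\zeta(t)=e^{-|t|^\alpha}(e^{-Q(t)}-1)$. For $|t|\ge1$, this function and its first three derivatives are $O(\eta|t|^Ce^{-c_0|t|^\alpha})$.

For $0<|t|\le1$ and $k\le3$, the $k$th derivative of $e^{-Q}-1$ is $O(\eta|t|^{\max\{2-k,0\}})$. For $1\le k\le3$, the $k$th derivative of $e^{-|t|^\alpha}$ is $O(|t|^{\alpha-k})$. Thus $\zeta$, $\zeta'$ and $\zeta''$ are continuous at zero, and $\zeta'''=O(\eta(1+|t|^{\alpha-1}))$ near zero.

It follows that $\zeta$ and $\zeta'''$ have $L^1$ norm $O(\eta)$. Integration by parts gives $|p_{m,s}(x)-p_\alpha(x)|\le C\eta(1+|x|)^{-3}$. The symmetric stable density satisfies $p_\alpha(x)\ge c(1+|x|)^{-1-\alpha}$ (Zolotarev, 1986), which proves the first claim.

For $m=\kappa$ large, every $p_{\kappa,s}$ is therefore a probability density. Rescaling $t$ and replacing $s$ by $s/\kappa$ proves the second claim. ∎

### B.3 Hiding a cause among observed sources

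**Lemma 13.** Let $Y_0\in\mathbb R^D$ have a smooth density $F$, and let $v$ satisfy $\|\partial_vF\|_{L^1}+\|\partial_v^2F\|_{L^1}\le H_0$. Let $Z=(Z_1,\dots,Z_K)$ and $N_0$ be i.i.d. with density $f$, independent of $Y_0$. Draw $\sigma$ uniformly from $[K]$, once for all samples. For $m,R\ge1$, the total variation distance between $n$ samples of

$$(Z,\ Y_0+m^{-1/\alpha}vZ_\sigma)\qquad\text{and of}\qquad(Z,\ Y_0+m^{-1/\alpha}vN_0)$$

is at most

$$\frac{Cn}{mR^\alpha}+\frac1{\sqrt K}\exp\Big(\frac{CnH_0R^2}{\sqrt m}\Big).$$

*Proof.* In both experiments, replace the scalar multiplying $v$ by zero whenever its absolute value exceeds $R$. By (13), this costs at most $Cn/(mR^\alpha)$. Let $\xi$ denote the truncated scalar. Again by (13), $\mathbb E\xi^2\le CR^2/m$.

Condition on all samples of $Z$. In the first experiment, the $n$ remaining observations have a density that is the average of $K$ independent copies of the random function $\prod_{t=1}^nF(y_t-\xi_tv)$. In the second, their density is the mean of that function. Bounding the mean absolute deviation by the standard deviation at each point, the distance is at most

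$$\frac1{\sqrt K}\Big(\int\sqrt{\mathbb E\,F(y-\xi v)^2}\,dy\Big)^n .$$

Since $|\xi|\le R$,

$$F(y-\xi v)\le F(y)+|\xi|\Big(|\partial_vF(y)|+\int_{-R}^R|\partial_v^2F(y-uv)|\,du\Big).$$

By Minkowski's inequality, the integral above is at most $1+CH_0R^2/\sqrt m$. ∎

### B.4 Making every edge strong

The constructions so far create weak edges. A fixed invertible transformation of the data removes them.

**Lemma 14.** Let $A$ be unit lower triangular, with entries at most $W$ in absolute value and $A_{d,d-1}=\beta\in(0,1/4]$. Put $\lambda(i)=\min\{i,d-1\}$ and $\tau=8(1+W)^2$. Define $\Gamma$ by $(\Gamma x)_1=x_1$ and $(\Gamma x)_i=x_i+\tau x_{\lambda(i)-1}$ for $i\ge2$. Then $\Gamma A$ is the total-effect matrix of a complete DAG with ordering $1,\dots,d$, and all its edge weights are at least $\beta$ in absolute value.

*Proof.* The matrix $\Gamma A$ is unit lower triangular, and its weight matrix is $I-A^{-1}\Gamma^{-1}$. The weight of $d-1\to d$ is $\beta$. For $l\le d-2$ and $i>l$,

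$$(A^{-1}\Gamma^{-1})_{il}=(-\tau)^{\lambda(i)-l}\sum_{k=l}^i(A^{-1})_{ik}(-\tau)^{\lambda(k)-\lambda(i)} .$$

The terms with $\lambda(k)=\lambda(i)$ sum to $1$, or to $1-\beta$ if $i=d$. Forward substitution gives $|(A^{-1})_{ik}|\le(1+W)^{i-k}$. So the other terms have absolute sum at most

$$(1+W)\sum_{a\ge1}\Big(\frac{1+W}{\tau}\Big)^a\le\frac14 .$$

The weight of $l\to i$ is therefore at least $\tau/2$ in absolute value. ∎

### B.5 Proof of Theorem 9

Fix $n\ge2$, and take $B,B'$ from Lemma 11, with $T$ chosen below. Take $\kappa$ from Lemma 12, or $\kappa=1$ if $P=0$.

**The two families of models.** Let $v_1,\dots,v_{3D}$ be the vectors

$$(\kappa-1)^{1/\alpha}B_l,\qquad \kappa^{1/\alpha}B_l',\qquad e_l\qquad(l\in[D]).$$

Introduce observed sources $Z_{j,g,k}$ for $j\in[3D]$, $g\in[m]$ and $k\in[K]$. Draw indices $\sigma(j,g)\in[K]$ independently and uniformly. The remaining $D$ observed variables are

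$$Y=BN+m^{-1/\alpha}\sum_{j=1}^{3D}\sum_{g=1}^m v_jZ_{j,g,\sigma(j,g)} .$$

For each $\sigma$, the vector $(Z,Y)$ follows a fully observed model (1) with noise density $f$. The second family is obtained by exchanging $B$ and $B'$.

We show in three steps that the two laws of $n$ samples, averaged over $\sigma$, are within total variation $1/n$.

**Step 1: replace the selected sources by unobserved copies.** The density of $BN$ is $F(y)=\prod_lf((B^{-1}y)_l)$. Hence

$$\|\partial_vF\|_{L^1}\le C\|B^{-1}v\|_1,\qquad\|\partial_v^2F\|_{L^1}\le C\|B^{-1}v\|_1^2 .$$

By Lemma 11, Lemma 13 applies to every $v_j$, in both families, with $H_0=C^{T+1}$.

Apply it to the $3Dm$ pairs $(j,g)$ one at a time. The other pairs are independent of the current pair and of $BN$. Revealing their sources and adding their contributions therefore cannot increase total variation. In each family, the total cost is at most

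$$\frac{CDn}{R^\alpha}+\frac{3Dm}{\sqrt K}\exp\Big(\frac{CnH_0R^2}{\sqrt m}\Big). \tag{15}$$

After this step the samples are i.i.d., and $Z$ is independent of $Y$. In the first family, $Y=BN+\sum_jv_jL_j$, where each $L_j$ is $m^{-1/\alpha}$ times a sum of $m$ fresh noise variables.

**Step 2: make the $L_j$ exactly stable.** If $P=0$, they already are. Otherwise, $L_j$ has the density $p_{m,1}$ of Lemma 12. Replacing it by $p_\alpha$ costs, in each family, at most

$$CnDm^{1-2/\alpha}. \tag{16}$$

**Step 3: compare the resulting laws.** Put

$$\Sigma(\theta)=\sum_l\big(|\langle\theta,B_l\rangle|^\alpha+|\langle\theta,B_l'\rangle|^\alpha\big),\qquad \Pi(\theta)=\sum_lP(\langle\theta,B_l\rangle),$$

and define $\Pi'$ from $B'$ in the same way. The two characteristic functions of $Y$ are now $\Phi_0$ and $\Phi_1$, where

$$\Phi_s=\exp\big(-\kappa\Sigma-(1-s)\Pi-s\Pi'\big)\prod_{l=1}^De^{-|\theta_l|^\alpha}.$$

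By the choice of $\kappa$, the first factor is the characteristic function of a probability measure $\mu_s$ for every $s\in[0,1]$. Also $\partial_s\Phi_s=E\,\Phi_s$. By uniqueness of Fourier transforms, the difference of the two laws is

$$\int_0^1\mu_s*\big(E(i\nabla)p_\alpha^{\otimes D}\big)\,ds .$$

Each partial derivative of $p_\alpha^{\otimes D}$ of order at most $\deg P$ has $L^1$ norm at most $C$, independently of $D$. For $n$ samples, the distance is therefore at most

$$Cn\|E\|_1\le Cn2^{-T}. \tag{17}$$

**Choice of parameters.** We make each of (15), (16) and (17) at most $1/(5n)$, choosing the parameters in the following order.

1. Choose $T=O(\log n)$ to control (17). Then $D,H_0\le n^C$.
2. Choose $R\le n^C$ to control the first term of (15).
3. Choose $m\le n^C$ to control (16), when it is present, and to make the exponent in (15) at most one.
4. Choose $K\le n^C$ to control the second term of (15).

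The two mixtures are then within total variation $1/n$. They use $3DmK+D\le n^{C_2}$ variables, for a constant $C_2$. For any larger $d$, prepend unused sources.

**Membership in the class.** In the first family, the row of total effects for $Y_i$ satisfies

$$\sum_k|A_{ik}|^\alpha=\sum_l|B_{il}|^\alpha+\sum_j|(v_j)_i|^\alpha\le C.$$

The same bound holds in the second family and for the sources. In particular, all entries are bounded by a constant $W$.

Apply the map $\Gamma$ of Lemma 14 to the data. It treats the last two coordinates symmetrically, so the same map serves both families and preserves their distance. Every resulting DAG is complete, with edge weights at least $b:=\beta$ in absolute value. Each row of $\Gamma A$ combines two rows of $A$ with bounded coefficients. By (13), there is thus a constant $V$ such that all the resulting models lie in $\mathcal M_d(f,b,V)$.

**Conclusion.** The unique sink is $d$ in the first family and $d-1$ in the second. Averaged over the two mixtures, any estimator succeeds with probability at most $\frac12+\frac1{2n}$. Taking $n=\lceil d^c\rceil$ with $c=1/(2C_2)$ proves the theorem for symmetric noise, since fewer samples cannot help.

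If $f$ is strictly stable but not symmetric, the smoothness statement and (13) still hold. Use the two-index matrices of Lemma 11 and $\kappa=1$. After Step 1, every $L_j$ has density $f$, so the two laws coincide exactly. Steps 2 and 3 are then unnecessary, and the rest of the proof is unchanged. ∎
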